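# Characterization of the Number of Training Tasks for Compositional Generalization Without Intermediate Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many training tasks are needed for compositional generalization when only end-to-end outputs are observed. A network has $d$ layers with $n$ modules each, every module is an unknown random bijection of $N$ tokens, and a task composes one module from each layer. For $d,N\to\infty$ and $d=o(\sqrt n)$, we prove an all-or-nothing transition at $nd$ tasks, however fast $N$ grows. With $(1-\epsilon)nd$ tasks, even carefully designed ones, every predictor has vanishing accuracy. With $(1+\epsilon)nd$ random tasks, every network that fits the data has vanishing error over the $n^d$ tasks. For arbitrary $n,d\ge2$ and $N\ge3$, we show that $O(nd\ln(d/\epsilon))$ random tasks give error $\epsilon$. The proofs treat the network as a group-valued tensor train and count its remaining degrees of freedom by entropy.

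## I. Introduction

A learner generalizes compositionally if training on a few combinations of modules lets it perform the others. A standard test composes random lookup tables [1], [2]. In the experiments of Ramesh et al. [2], transformers learn all 3125 compositions from about 100 of them when intermediate outputs are shown, and fail with 2000 when those outputs are hidden. The experiments do not tell us whether end-to-end data determine the unseen tasks.

Abedsoltan et al. [3] ask how many tasks must be seen in order to generalize to all $n^d$. In an autoregressive model that reveals every intermediate output, they prove that $O(n\ln(nd))$ tasks suffice. Without intermediate outputs, their framework treats a whole task as one step and gives no saving. Schug et al. [4] obtain identification from connected training supports when modules are combined linearly in weight space. Redhardt et al. [5] ask that every minimizer of the training loss generalize from subexponentially many tasks, and give empirical evidence for such scaling. For sequential compositions with hidden intermediate outputs, the best guarantee we know of is the Occam bound [6] of $O(ndN\ln N/\epsilon)$ random tasks. It grows with the size of the modules and is vacuous when they are large.

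Our starting point is the analysis of tensor-train (TT) completion by Ashraphijuo and Wang [7]. They remove the basis freedom between adjacent factors and count the independent constraints supplied by the samples. They then use further samples to pass from finitely many completions to one. A modular network is a tensor train whose slices are permutations, and we follow the same plan. Since there is no variety whose dimension can be counted, we count solutions on a logarithmic scale. We consider three problems.

**Problem (i):** Find a condition on the training tasks under which every network that fits them generalizes.

We hold out a small group of modules and show that their randomness eliminates wrong candidates for the rest of the network. It is therefore enough that the other tasks leave few candidates (Theorem 1).

**Problem (ii):** Find the number of tasks below which no learner can generalize.

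We show that with $(1-\epsilon)nd$ tasks, a new task still has almost maximal entropy (Theorem 2).

**Problem (iii):** Find the number of random tasks that ensures generalization.

We give a bound that is independent of $N$ for all $n$ and $d$ (Theorem 3). We then prove the matching bound $(1+\epsilon)nd$ for $1\ll d\ll\sqrt n$ (Theorem 4).

Two further ideas come from randomness extraction. We use a few modules of the new task as fresh seeds, and pay for their other occurrences with side information, much as in Trevisan's analysis [8]. Lemma 4 is a variant of the sampling lemma of Nisan and Zuckerman [9]. Entropy of word values in random permutations has also been used to prove equidistribution for fixed words as $N\to\infty$ [10], [11]. Here the number and length of the words grow with no relation to $N$, and we must also show that the observed words determine others. The term "all-or-nothing" is taken from sparse regression [12].

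Section II introduces the model. Sections III, IV and V treat the three problems in order. Section VI compares the bounds, and Section VII concludes.

## II. Background

### A. Preliminaries and Notations

Let $n,d\ge2$ and $N\ge3$. Let $G$ be the symmetric group on the token set $[N]$, and put $k=nd$ and $Q=N!$. Entropies and $\log$ are in base $N$, so that
$$L:=\log Q\in[N/2,N].$$
The letter $C$ denotes absolute constants.

A *network* $\phi$ assigns a module $\phi_{i,a}\in G$ to each $i\in[d]$ and $a\in[n_i]$. In the theorems all $n_i$ equal $n$, but some lemmas allow $n_i\le n$. A *task* $x\in\prod_i[n_i]$ has the value
$$\phi(x)=\phi_{d,x_d}\cdots\phi_{1,x_1}.$$
We use the same notation for partial tasks on consecutive layers.

The *surprisal* $\iota(X\mid V)$ is minus the logarithm of the conditional probability of the realized value of $X$. Its mean is $H(X\mid V)$. If $X$ has at most $M$ possible values given $V$, then
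$$\Pr\{\iota(X\mid V)>\log M+u\}\le N^{-u}. \tag{1}$$
For every further variable $Z$, we have
$$\iota(X\mid V,Z)\ge\iota(X\mid V)-\iota(Z\mid V). \tag{2}$$

### B. Problem Statement and a Motivating Example

The *teacher* $\phi$ has independent uniform modules. A *pattern* $\Omega$ is a list of $m$ tasks chosen independently of $\phi$. It is *random* if its tasks are independent and uniform. The data $O$ consist of $\Omega$ and the full tables $\phi(x)$ for $x\in\Omega$. Thus we count tasks, and place no limit on the number of examples per task.

A *student* is a network that agrees with $\phi$ on $\Omega$, and $\mathcal F$ denotes the set of students. For a uniform task $x$ and a uniform token $t$, define
$$\operatorname{err}(\psi)=\Pr_{x,t}\{\psi(x)t\ne\phi(x)t\},\qquad \operatorname{Err}=\max_{\psi\in\mathcal F}\operatorname{err}(\psi).$$

The uniform teacher plays the role of the generic tensor in [7]. The following example shows that some such assumption is needed.

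**Example 1.** Let $h=\lfloor d/2\rfloor$. Call $\Omega$ *separated* if the prefixes $x_{\le h}$ of its tasks are distinct, and so are the suffixes $x_{>h}$. A random pattern is separated with probability at least $1-m^2n^{-h}$.

Fix a separated $\Omega$, a set $S$ of size $2n^d$ and a point $o\in S$. Choose injections $\alpha_i:[n]^i\to S$ for $i\le h$ and $\omega_i:[n]^{d-i}\to S$ for $i\ge h$. We require that $\alpha_0$ and $\omega_d$ take the value $o$, and that $\alpha_h(u)=\omega_h(v)$ exactly when $(u,v)\in\Omega$.

Choose permutations $\pi_{i,a}$ of $S$ that send $\alpha_{i-1}(u)$ to $\alpha_i(u,a)$ for $i\le h$, and $\omega_{i-1}(a,v)$ to $\omega_i(v)$ for $i>h$. Then $\pi(y)$ fixes $o$ exactly when $y\in\Omega$.

Let these permutations act on the first coordinate of $S\times\mathbb Z_q$. Let $\zeta$ add one to the second coordinate above $o$ and fix all other points. By modifying the first and last layers, we get for each $b\in\mathbb Z_q$ a network with values $\zeta^b\pi(y)\zeta^{-b}$. These values do not depend on $b$ when $y\in\Omega$. Otherwise they are distinct, as one sees by evaluating them at $(o,0)$.

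Take the product of these networks over all separated patterns, with an independent uniform $b$ in each factor. Let the product group act on itself by left multiplication. For this teacher and any separated $\Omega$, the data are independent of the corresponding $b$. Hence every predictor has accuracy at most $1/q$ on unseen tasks. For arbitrary teachers and arbitrary $N$, the number of random tasks needed is therefore at least of order $n^{\lfloor d/2\rfloor/2}$. ∎

## III. Deterministic Conditions for Generalization

### A. Geometry of the Set of Students

We use two facts, which correspond to the canonical TT decomposition of [7].

- **Fact 1.** The *gauge transformations* $\psi_{i,a}\mapsto g_i\psi_{i,a}g_{i-1}^{-1}$, with $g_0=g_d=\mathrm{id}$, preserve all task values. They act freely, so $\mathcal F$ is a union of gauge classes of size $Q^{d-1}$.

- **Fact 2.** Consider $b$ consecutive layers and a partial task $z$ on them. Its *star* consists of the $\sum n_i-b+1$ partial tasks that differ from $z$ in at most one coordinate. The values on the star determine the modules of these layers up to their $b-1$ internal gauge transformations. Indeed, make the modules selected by $z$ the identity in all but the last layer, and read off the rest. By counting, star values correspond bijectively to gauge classes. They are therefore independent and uniform under the prior.

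We write the elements of a star as $z+\nu$, with fixed offsets $\nu$ and coordinates modulo $n_i$. If $z$ is uniform, so is each $z+\nu$.

**Definition 1.** The *ambiguity* $\rho$ is the number for which $\mathcal F$ contains $Q^\rho$ gauge classes.

We have $0\le\rho\le\sum_i n_i$. This quantity replaces the dimension of the set of completions.

### B. Constraint Graphs

For $\psi\in\mathcal F$ and $x\in\Omega$, put
$$A_i(x)=\psi(x_{\le i})\phi(x_{\le i})^{-1}.$$
This permutation translates the teacher's state after layer $i$ into the student's state. We have $A_0(x)=A_d(x)=\mathrm{id}$ and
$$A_i(x)\,\phi_{i,x_i}=\psi_{i,x_i}\,A_{i-1}(x). \tag{3}$$

Let $f_\psi(i,a)$ count the tokens at which the permutations $A_{i-1}(x)$, for $x\in\Omega$ with $x_i=a$, do not all agree. By (3), using $A_i(x)$ gives the same count. The count is gauge invariant.

**Definition 2.** For $i<d$, the *constraint graph* $\Gamma_i$ is the bipartite multigraph on the modules of layers $i$ and $i+1$, with one edge $(x_i,x_{i+1})$ for each $x\in\Omega$. The pattern is *$\gamma$-expanding* if, in every $\Gamma_i$, each set of $j\ge\gamma n$ vertices on one side has at least $\min\{2j,0.9n\}$ neighbors.

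**Lemma 1.** If $\Omega$ is $\gamma$-expanding with $\gamma\le0.01$, then every student satisfies
$$\operatorname{err}(\psi)\le\frac{400}{nN}\sum_{i,a}f_\psi(i,a)+2\gamma d.$$

*Proof.* Fix $1\le i<d$ and a token $t$. Label each edge $x$ of $\Gamma_i$ by $A_i(x)t$. Delete the vertices that meet two different labels, and let $s=s_{i,t}$ be their number. All edges meeting a remaining component carry the same label.

Suppose that $s\le n/100$, and put $\mu=\max\{s,\gamma n\}$. For a union of components, let $u$ be the size of its larger side. If $u>\mu$, that side has at most $u+s<2u$ neighbors, so expansion forces it to have at least $0.9n$. Both sides of the union then have at least $0.89n$ vertices.

If every component had $u\le\mu$, adding components one at a time would produce a union with $\mu<u\le2\mu$, which is impossible. So some component $\mathcal K_i(t)$ has at least $0.89n$ vertices on each side. The union of the others has $u\le0.11n$, and hence $u\le\mu$. Thus $\mathcal K_i(t)$ misses at most $3s+2\gamma n$ vertices. Let $g_i(t)$ be its label.

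If $s>n/100$, put $\mathcal K_i(t)=\emptyset$. In both cases at most $200s+2\gamma n$ vertices are missed. Also put $g_0=g_d=\mathrm{id}$.

Consider a test task $y$ with teacher states $t_0,\dots,t_d$. Suppose that $y_i,y_{i+1}\in\mathcal K_i(t_i)$ for all $1\le i<d$. Each module of $y$ then occurs in a training task. Applying (3) to that task gives $\psi_{i,y_i}g_{i-1}(t_{i-1})=g_i(t_i)$. Hence $\psi(y)t_0=t_d$.

Each $t_i$ is uniform and independent of $y$. The supposition therefore fails with probability at most
$$\frac1{nN}\sum_{i,t}(200s_{i,t}+2\gamma n).$$
Finally, $\sum_{i,t}s_{i,t}\le2\sum_{i,a}f_\psi(i,a)$. ∎

### C. Held-Out Modules

We bound $f_\psi$ by eliminating a student module from the equations in which it occurs. The resulting equations have the following form.

**Lemma 2.** Let $\alpha_j,\beta_j\in G$, and suppose that exactly $f$ tokens are moved by at least one $\alpha_j$. For uniform $c\in G$,
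$$\Pr\{c\alpha_jc^{-1}=\beta_j\text{ for all }j\}\le N^{-f/10}.$$

*Proof.* Assume $f\ge2$ and put $h=\lfloor f/2\rfloor\ge f/3$. The solutions, if there are any, form a coset of the centralizer of $\langle\alpha_j\rangle$.

An element of this centralizer is determined by its action on the $N-f$ fixed tokens and on one token from each nontrivial orbit. There are at most $h$ such orbits, and their images are distinct nontrivial orbits. So the centralizer has size at most $(N-f)!\prod_{i<h}(f-2i)$. Its index is at least $\prod_{i<h}(N-1-2i)$, where the products start at $i=0$.

In the positive sequence $N-1,N-3,\dots$, terms equally far from the two ends have product at least $N-1$. Its first $h$ terms therefore have geometric mean at least $\sqrt{N-1}$. The index is at least $(N-1)^{f/6}\ge N^{f/10}$. ∎

Let $J$ be a proper subset of the modules of one layer $i$. Delete these modules and all training tasks that use them. Let $\rho_J$ be the ambiguity of the remaining problem.

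**Lemma 3.** For every pattern,
$$\mathbb E\max_{\psi\in\mathcal F}\sum_{a\in J}f_\psi(i,a)\le20N\,\mathbb E\rho_J.$$

*Proof.* Condition on the teacher's modules outside $J$. Choose representatives of the $M=Q^{\rho_J}$ gauge classes of the remaining problem. Up to gauge, every student extends one of them.

A representative determines $A_{i-1}(x)$, and hence $f_\psi(i,a)$. If it extends to a student, then for $x\in\Omega$ we must also have
$$A_i(x)=B(x):=\psi(x_{>i})^{-1}\phi(x_{>i}),$$
which the representative again determines. For training tasks $x,x'$ through $a\in J$, eliminating $\psi_{i,a}$ from (3) gives
$$\phi_{i,a}\,A_{i-1}(x')^{-1}A_{i-1}(x)\,\phi_{i,a}^{-1}=B(x')^{-1}B(x).$$

The modules $\phi_{i,a}$, $a\in J$, are still independent and uniform. By Lemma 2, the representative extends with probability at most $N^{-\sum_{a\in J}f_\psi(i,a)/10}$.

The sum is zero for the teacher's own class. So the maximum exceeds $w>0$ with probability at most $(M-1)N^{-w/10}$. Its mean is zero if $M=1$. Otherwise it is at most
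$$\frac{10(\ln(M-1)+1)}{\ln N}\le20\log M\le20N\rho_J. \qquad∎$$

Combining Lemmas 1 and 3 answers Problem (i).

**Theorem 1.** Partition each layer into proper subsets $J$. If $\Omega$ is $\gamma$-expanding with $\gamma\le0.01$, then
$$\mathbb E\operatorname{Err}\le\frac{8000}{n}\sum_J\mathbb E\rho_J+2\gamma d.$$

**Remark 1.** The ambiguities need not vanish. With a bounded number of groups per layer, it suffices that they are $o(n/d)$, although the number of candidates may then be enormous.

## IV. Deterministic Conditions for Failure of Generalization

In this section $n/2\le n_i\le n$ and $m\le2k$, and $x$ is a new uniform task.

### A. Cutting the Training Tasks

Fix $1\le\ell\le d/2$. Divide the layers into $\ell$ intervals of length $\lfloor d/\ell\rfloor$ or $\lceil d/\ell\rceil$. Call the first layer of each interval a *seed layer*, and the rest of the interval a *block*.

Let $a$ list the coordinates of $x$ in the seed layers. The corresponding teacher modules $c=(c_1,\dots,c_\ell)$ are the *seeds*. Let $\kappa$ be their total number of occurrences in $\Omega$. For every $\Omega$,
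$$\mathbb E\kappa\le2\ell m/n\le4\ell d.$$
Removing the seeds from the training tasks leaves $m+\kappa$ consecutive pieces, some possibly empty. Let $Z$ list their values.

Put $K=n\lfloor d/\ell\rfloor$, so that $k/(2\ell)\le K\le k/\ell$. In block $j$, choose an independent uniform partial task $z_j$. List its star, with repetitions, as $z_j+\nu_{j,s}$ for $s\in\mathbb Z_K$. Define
$$X_{j,s}=\phi(z_j+\nu_{j,s}),\qquad V=(\Omega,a,Z,z).$$
We also regard $X$ as an array of tokens, with $\ell$ groups of $KN$ entries.

The seeds are uniform and independent of $(V,X)$, and $O$ is a function of $(V,c)$. We may generate the block coordinates of $x$ as $z_j+\nu_{j,s_j}$, with $s$ uniform in $\mathbb Z_K^\ell$. Since conditioning reduces entropy,
$$H(\phi(x)\mid x,O)\ge H(Y\mid s,c,V), \tag{4}$$
where
$$Y=u_\ell c_\ell\cdots u_1c_1,\qquad u_j=X_{j,s_j}.$$
We call $(s,c)$ a *probe* and $Y$ its *output*. Given $(V,X,s)$, the permutations
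$$\sigma_j=c_ju_{j-1}c_{j-1}\cdots u_1c_1 \tag{5}$$
are independent and uniform.

### B. Entropy of a New Task

The next lemma shows that a random part of an unpredictable array stays unpredictable after a little side information is revealed.

**Lemma 4.** Let $X$ be a random array of tokens with $\ell$ groups of $D$ entries. Let $T=T_1\cup\dots\cup T_\ell$, where $T_j$ is a random set of $\tau$ entries of group $j$ that contains each entry with probability $\tau/D$. Assume that:

- $X,T_1,\dots,T_\ell$ are independent;
- $U$ is independent of $X$, and $I$ has at most $M$ possible values given $U$;
- $T$ is a function of $(U,I)$.

Then, for $0<\beta\le1$,
$$\Pr\Big\{\iota(X_T\mid U,I)<\frac{\beta\ell\tau}4-\log M-1\Big\}\le\Pr\{\iota(X)<\beta\ell D\}+e^{-\beta\ell/32}+\frac3{\beta N}.$$

*Proof.* Order the entries, and let $h_e$ be the surprisal of entry $e$ given the earlier ones. Then $\sum_eh_e=\iota(X)$. Put $\hat h_e=\min\{h_e,2\}$. By (1), $\mathbb E(h_e-\hat h_e)\le1/N$. Markov's inequality gives $\sum_e\hat h_e\ge\beta\ell D/2$, except with probability $\Pr\{\iota(X)<\beta\ell D\}+2/(\beta N)$.

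Given such an $X$, the sums of $\hat h_e$ over the sets $T_j$ are independent and lie in $[0,2\tau]$. Their total mean is at least $\beta\ell\tau/2$. By the Chernoff bound, the event
$$\sum_{e\in T}h_e\ge w:=\beta\ell\tau/4 \tag{6}$$
fails with probability at most $e^{-\beta\ell/32}$.

For a fixed set $T$ and a fixed value $y$, summing out the entries from last to first gives
$$\mathbb E\big[\mathbf 1\{X_T=y\}\,N^{\sum_{e\in T}h_e}\big]\le1.$$
So $X_T=y$ and (6) hold together with probability at most $N^{-w}$. This remains true given $U$.

For each value of $(U,I)$, at most $N^b$ values $y$ have surprisal below $b$. Summing over $I$ and $y$, we find that (6) and $\iota(X_T\mid U,I)<b$ hold together with probability at most $MN^{b-w}$. Take $b=w-\log M-1$. ∎

**Lemma 5.** For every $\epsilon\in(0,1)$ there is an $n_0$ with the following property. If $n,d,N\ge n_0$, then every pattern with $m\le\sum_in_i-\epsilon k$ satisfies
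$$H(\phi(x)\mid x,O)\ge(1-\epsilon)N.$$

*Proof.* Call an event *likely* if its failure probability can be made arbitrarily small by taking first $\ell$ and then $n_0$ large. All estimates below are uniform in $\Omega$ and in the token $t$.

*Step 1: the array $X$.* By Fact 2, given $(\Omega,a,z)$, the array $X$ is uniform on at least $Q^{\sum n_i-\ell n-d}$ values. The list $Z$ has at most $Q^{m+\kappa}$ values. Moreover $\kappa\le\epsilon k/8$, except with probability $32\ell/(\epsilon n)$. By (1) and (2), it is likely that
$$\iota(X\mid V)\ge\big(\tfrac78\epsilon k-\ell n-d\big)L-1\ge\tfrac\epsilon4\,\ell KN.$$

*Step 2: entries unused by earlier tokens.* Fix a token $t$ with $\tau:=N-t+1\ge\epsilon N/2$. Put
$$P_0'=[t-1],\qquad P_j=\sigma_j([t-1]),\qquad P_j'=u_j(P_j).$$
Let $T_j$ be the set of positions of the entries $X_{j,s_j}(v)$ with $v\notin P_j$. Let
$$I=(P_1',\dots,P_\ell',Y(1),\dots,Y(t-1)).$$
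This variable has at most $2^{\ell N}N^N\le N^{2N}$ values. Since $P_j=c_j(P'_{j-1})$, the triple $(s,c,I)$ determines $T$.

By (5), the sets $T_j$ have the independence and the marginals required by Lemma 4. We apply that lemma given $V$, with $U=(s,c)$. It is likely that
$$\iota(X_T\mid V,s,c,I)\ge\frac{\epsilon\ell\tau}{16}-2N-1\ge\frac{\epsilon\ell\tau}{32}. \tag{7}$$

*Step 3: the trajectory of $t$.* Let $W$ consist of $(V,s,I)$ and the restrictions of the $c_j$ to $P'_{j-1}$. Given $(V,s,X)$, prescribing $W$ constrains only these restrictions. Hence, given $(W,X)$, the remaining parts of the seeds are independent uniform bijections $[N]\setminus P'_{j-1}\to[N]\setminus P_j$.

It follows that the left side of (7) equals $\iota(X_T\mid W)$. It also follows that, given $(W,X)$, the tokens $v_j=\sigma_j(t)$ are independent and uniform outside $P_j$. Apply Lemma 4 to $X_T$ given $W$, with one entry per group, $U=(v_j)_j$ and constant side information. It is likely that
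$$\iota\big((u_j(v_j))_j\mid W,(v_j)_j\big)\ge\epsilon\ell/128-1\ge1. \tag{8}$$

*Step 4: the output of $t$.* Given $W$, draw a copy $X'$ of $X$ independently of $(X,c)$. Form $u'_j$ and $Y'$ from $X'$ with the same probe. Then
$$N^{-\iota(Y(t)\mid W,c)}=\Pr\{Y'(t)=Y(t)\mid X,W,c\}.$$
Equality of the outputs can occur in two ways.

First, the two trajectories of $t$ may coincide. When (8) holds, this has conditional probability at most $1/N$.

Second, they may separate and later merge. Both $u_j$ and $u'_j$ map $P_j$ onto $P'_j$, so both trajectories use only the unrevealed parts of the seeds. Two distinct states entering $c_j$ become a uniform ordered pair of distinct tokens outside $P_j$. The maps $u_j$ and $u'_j$ merge this pair with probability at most $1/(\tau-1)$. The second case thus has probability at most $\ell/(\tau-1)$. By Markov's inequality, it is likely that its conditional probability is at most $N^{-1+\epsilon/8}$.

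So it is likely that $\iota(Y(t)\mid W,c)\ge1-\epsilon/4$, and we may take $H(Y(t)\mid W,c)\ge1-\epsilon/2$. The variable $W$ contains $Y(1),\dots,Y(t-1)$. The chain rule over at least $(1-\epsilon/2)N$ tokens, together with (4), completes the proof. ∎

The following theorem answers Problem (ii).

**Theorem 2.** For every $\epsilon\in(0,1)$ there is an $n_0$ such that the following holds for $n,d,N\ge n_0$. For every pattern of at most $(1-\epsilon)nd$ tasks, every predictor of $\phi(x)t$ from $(O,x,t)$ is correct with probability at most $\epsilon$.

*Proof.* We may assume that the predictor is deterministic. Let $\alpha$ be its accuracy. We can describe $\phi(x)$ by giving the set of tokens on which the predictor errs and the correct outputs there. Hence
$$H(\phi(x)\mid x,O)\le N\log2+(1-\alpha)N.$$
Lemma 5 with $\epsilon/2$ gives $\alpha\le\epsilon/2+\ln2/\ln N\le\epsilon$. ∎

## V. Probabilistic Conditions for Generalization

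From now on the pattern is random. We first verify the hypothesis of Theorem 1.

**Lemma 6.** Let all $n_i=n$, let $\Delta=m/n\ge500$, and let $\gamma=e^{-\Delta/100}$. Then $\Omega$ is $\gamma$-expanding with probability at least $1-\gamma d$.

*Proof.* A violation consists of a set of $j\ge\gamma n$ vertices and its neighborhood, of size below $\min\{2j,0.9n\}$. For one side of one graph, there are at most $(en/j)^{3j}\le(e/\gamma)^{3j}$ choices. Each has probability at most $(1-0.1j/n)^m\le e^{-\Delta j/10}$. The product of these bounds is at most $e^{-\Delta j/20}$. Summing over $j\ge1$, the sides and the graphs gives at most $4de^{-\Delta/20}\le\gamma d$. ∎

For $m\ge500n$, Theorem 1 now gives
$$\mathbb E\operatorname{Err}\le\frac{8000}{n}\sum_J\mathbb E\rho_J+3d\,e^{-m/(100n)}. \tag{9}$$

Given their number, the tasks that avoid $J$ form a random pattern for the smaller network. We therefore study $R_m=\mathbb E\rho$ for $m$ random tasks and layer sizes $n_i\le n$. The posterior is uniform on $\mathcal F$, so $LR_m$ is the conditional entropy of the teacher's gauge class. Hence
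$$e_m:=R_m-R_{m+1}=H(\phi(x)\mid x,O)/L. \tag{10}$$

### A. Star Approach

**Lemma 7.** We have $R_m\le k(1-1/k)^m$.

*Proof.* The star of a uniform task has at most $k$ elements. Each is uniform, and together their values determine the gauge class. Subadditivity of entropy gives $R_m\le ke_m$. Now use (10) and $R_0\le k$. ∎

**Theorem 3.** For all $n,d\ge2$, $N\ge3$ and $m\ge500n$,
$$\mathbb E\operatorname{Err}\le16000\,d^2e^{-m/(3nd)}+3d\,e^{-m/(100n)}.$$
In particular, for $\epsilon\in(0,1)$, a random pattern of $Cnd\ln(d/\epsilon)$ tasks gives $\mathbb E\operatorname{Err}\le\epsilon$ for every $N\ge 3$.

*Proof.* Split each layer into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. A task avoids a given group with probability at least $1/3$. Averaging Lemma 7 over the number of such tasks gives $\mathbb E\rho_J\le k(1-\frac1{3k})^m$. Substitute this into (9). ∎

**Remark 2.** If $\rho>0$, then $Q^\rho\ge2$. So Lemma 7 also shows that $k\ln(k\log_2(N!)/\epsilon)$ random tasks determine all task values exactly, with probability at least $1-\epsilon$.

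### B. Cutting Approach

Assume again that $n/2\le n_i\le n$. By Lemma 5, the first $k$ tasks remove all but a small fraction of the ambiguity. To reach the sharp constant, we must show that the remainder decays much faster than in Lemma 7. We begin with a moment bound.

**Lemma 8.** For $m\le2k$, we have $\|\rho-R_m\|_6\le Cd\sqrt k$.

*Proof.* The ambiguity is a function of at most $3k$ independent variables, namely the tasks and the modules. For each variable we find a $\rho'$ that does not depend on it and satisfies $\|\rho-\rho'\|_6\le Cd$.

For a task, let $\rho'$ be the ambiguity without it. Then $L(\rho'-\rho)$ is the surprisal of its value given $\Omega$ and the other values. The claim follows from (1).

For a module used by $\kappa$ tasks, cut those tasks at this module alone. Let $\mathcal G$ be the set of assignments to the other modules that reproduce all pieces, including the uncut tasks. Put $\rho'=\log|\mathcal G|/L-(d-1)$. Then $L(\rho-\rho')$ is the surprisal, given $O$, of the module together with the pieces. These have at most $Q^{\kappa+1}$ values given $O$. Since $\kappa$ is binomial with mean at most $4d$, the claim again follows from (1).

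The Doob martingale of $\rho$ thus has differences $D_i$ with $\|D_i\|_6\le Cd$. Burkholder's inequality [13] states that $\|\sum D_i\|_6\le C\|(\sum D_i^2)^{1/2}\|_6$. The right side is at most $C(\sum\|D_i\|_6^2)^{1/2}$, which proves the lemma. ∎

**Lemma 9.** There is an absolute constant $\beta_0>0$ with the following property. Suppose that $d^2\le n$, $m\le2k$ and $\beta:=R_m/k\le\beta_0$. If an integer $\ell$ satisfies
$$1\le\ell\le\min\Big\{\frac d2,\ \beta^{-1/48},\ \frac{R_m}{24d}\Big\},$$
then $e_m\ge\ell R_m/(96k)$.

*Proof.* We use the construction of Section IV-A. We show that $X$ retains a constant fraction of the entropy, and that $12K$ probes recover at least half of that fraction.

*Step 1: entropy of $X$.* The seed layers could be placed first or last in their intervals. The blocks of these two placements together cover all layers. So for one placement, the block modules $\theta$ satisfy $H(\theta\mid O)\ge LR_m/2$. Reversing the layers and inverting all modules preserves $R_m$ and $e_m$. We may therefore assume that it is the first placement.

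Given $(O,a)$, the pair $(Z,c)$ has at most $Q^{\kappa+\ell}$ values, because the last piece of each task is determined by the rest. Also, $X$ and $z$ determine $\theta$ up to at most $Q^d$ choices. Hence
$$H(X\mid V)\ge L\big(R_m/2-4\ell d-\ell-d\big)\ge LR_m/4. \tag{11}$$

*Step 2: rounds of probes.* In a *round*, choose independent uniform shifts $\xi_1,\dots,\xi_\ell\in\mathbb Z_K$. For each $r\in\mathbb Z_K$, make a probe with indices $(r+\xi_1,\dots,r+\xi_\ell)$ and fresh uniform seeds. A round uses each $X_{j,s}$ exactly once.

Let $\Lambda$ list the probes and outputs of twelve independent rounds. The probes are independent of $(V,X)$, and each has the distribution in (4). By subadditivity,
$$H(X\mid V)-H(X\mid V,\Lambda)\le12KL\,e_m. \tag{12}$$

*Step 3: a rough estimate.* Let $M$ be the number of possible values of $X$ given $V$. Any assignment that reproduces $Z$ becomes a student when the true seeds are inserted. So $M\le|\mathcal F|\le Q^{\rho+d}$. Let $\hat X$ be the first possible value, in a fixed order, that reproduces the outputs of round one.

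Fix $X$, a candidate $X'$ and the indices of a probe. With $\delta_j=u_j^{-1}u'_j$ and $\sigma_j$ as in (5), we have
$$Y^{-1}Y'=(\sigma_\ell^{-1}\delta_\ell\sigma_\ell)\cdots(\sigma_1^{-1}\delta_1\sigma_1).$$
Choose $j$ for which $\delta_j$ moves the most tokens, say $f$, and condition on the other $\sigma$'s. Lemma 2 gives $\Pr\{Y'=Y\}\le N^{-f/10}$.

The probes have independent seeds. A candidate with $w$ wrong entries therefore survives the round with probability at most $N^{-w/(10\ell)}$. So $\hat X$ has more than $10\ell(\log M+u)$ wrong entries with probability at most $N^{-u}$.

Write the number of wrong entries as $pKN$. By Lemma 8,
$$\|p\|_6\le C\ell^2\big(\beta+d/\sqrt k\big)\le C\ell^2\beta^{1/4}.$$
The last step uses $d/\sqrt k\le n^{-1/4}$ and $\beta\ge24d/k\ge1/n$.

*Step 4: correction.* Fix an entry $X_{j,s}(v)$ and one of the other eleven rounds. The probe containing $X_{j,s}$ has output $Y=FX_{j,s}E$, where $E$ and $F$ are the products of the factors on either side. Form $\hat E$ and $\hat F$ from $\hat X$, and estimate the entry by $\hat F^{-1}Y\hat E^{-1}v$.

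This estimate is correct if $\hat X$ is correct at the other $\ell-1$ entries on the true trajectory through the chosen entry. The shifts and seeds make each of those entries uniform in its group. So, given $(X,\hat X)$, the eleven estimates fail independently, each with probability at most $p$.

Their majority fails with probability at most
$$q:=\binom{11}{6}\mathbb Ep^6\le C\ell^{12}\beta^{3/2}\le C\beta^{5/4}.$$
Let $h_2$ be the binary entropy function. For small enough $\beta_0$, Fano's inequality applied to each entry gives
$$H(X\mid V,\Lambda)\le kN\big(h_2(q)+q\big)\le\beta kN/16\le LR_m/8.$$
Together with (11) and (12), this yields $e_m\ge R_m/(96K)\ge\ell R_m/(96k)$. ∎

**Lemma 10.** For every $\eta\in(0,1)$ there are $n_0$ and $c_0>0$ such that the following holds. If $n_0\le d\le c_0\sqrt n$, $N\ge n_0$ and $m\ge(1+\eta)k$, then $R_m\le\eta n/d$.

*Proof.* Fix a small $\delta\le\min\{\beta_0/3,1/6\}$, and put $m_1=\lfloor\sum n_i-\delta k\rfloor\le k$. Lemma 5, averaged over the pattern, gives $e_m\ge1-\delta$ for $m<m_1$. Hence $R_{m_1}\le3\delta k$.

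Put $r_0=\eta n/d$, and consider the scales $r=2^jr_0<3\delta k$ with $j\ge0$. Define
$$\ell_r=\Big\lfloor\min\Big\{\Big(\frac k{2r}\Big)^{1/48},\ \frac r{24d}\Big\}\Big\rfloor.$$
For small $c_0$ and large $n_0$, we have $1\le\ell_r\le(d^2/\eta)^{1/48}\le d/2$.

By Lemma 9, each step $m\in[m_1,2k]$ with $r<R_m\le2r$ lowers $R_m$ by at least $\ell_rr/(96k)$. There are therefore at most $1+96k/\ell_r$ such steps. Summing two geometric series, the number of steps in $[m_1,2k]$ with $R_m>r_0$ is at most
$$Ck\Big(\delta^{1/48}+\frac{d^2}{\eta n}\Big)+1+\log_2\frac{d^2}{\eta}.$$
This is less than $\eta k$ if $\delta$ and $c_0$ are small and $n_0$ is large. Since $R_m$ is nonincreasing, the lemma follows. ∎

We can now match the bound of Theorem 2.

**Theorem 4.** For every $\epsilon\in(0,1)$ there are $n_0$ and $c_0>0$ such that the following holds. If $n_0\le d\le c_0\sqrt n$ and $N\ge n_0$, then a random pattern of at least $(1+\epsilon)nd$ tasks gives
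$$\mathbb E\operatorname{Err}\le\epsilon.$$

*Proof.* Adding tasks cannot increase $\operatorname{Err}$, so take $m=\lceil(1+\epsilon)k\rceil$. Split each layer into at most $10/\epsilon$ groups, each of size at most $\epsilon n/8$.

The number of tasks that avoid a given group has mean at least $(1+3\epsilon/4)k$. By Hoeffding's inequality, it is at least $(1+\epsilon/2)k$, except with probability $e^{-\epsilon^2k/16}$. Lemma 10 with $\eta=\epsilon^2/200000$ gives
$$\mathbb E\rho_J\le\eta n/d+ke^{-\epsilon^2k/16}.$$
Substituting into (9), we obtain
$$\mathbb E\operatorname{Err}\le0.4\,\epsilon+\frac{80000\,d^2}{\epsilon}e^{-\epsilon^2k/16}+3d\,e^{-d/100}.$$
This is at most $\epsilon$ for large $n_0$. ∎

**Corollary 1.** Let $d,N\to\infty$ with $d=o(\sqrt n)$, and let the pattern be random with $m/(nd)\to\alpha$. If $\alpha<1$, the accuracy of every predictor tends to zero. If $\alpha>1$, the largest error of any student tends to zero in probability.

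**Remark 3.** When intermediate outputs are visible, a task reveals each of its modules. Then $n\ln(d/\epsilon)$ random tasks give expected error at most $\epsilon$. For fixed $\epsilon$, hiding these outputs therefore multiplies the required number of tasks by at least order $d/\ln d$. The required number is nevertheless only linear in the depth.

## VI. Numerical Comparisons

The table evaluates the explicit sufficient numbers of random tasks for $\mathbb E\operatorname{Err}\le\epsilon=0.01$, with $n=100$ and $d=10$. There are $10^{20}$ tasks in total. The Occam bound is $(k\ln Q+1)/\epsilon$, obtained by integrating $\Pr\{\operatorname{Err}>w\}\le Q^ke^{-mw}$.

| Bound | $N=10^4$ | $N=2^{256}$ |
|---|---|---|
| Occam bound | $8.2\times10^9$ | $2.0\times10^{84}$ |
| Remark 2 | $2.3\times10^4$ | $1.9\times10^5$ |
| Theorem 3 | $8.1\times10^4$ | $8.1\times10^4$ |

For the sizes used in [2], namely $n=d=5$ and $N=10$, Remark 2 shows that 273 random tasks determine all task values with probability at least $0.99$. The layers in [2] also contain an identity module, so the two models are not identical. Still, the comparison suggests that the failure observed there with 2000 tasks is not caused by a lack of information.

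## VII. Conclusions

We counted the students of a modular network modulo gauge, and used the randomness of held-out modules to eliminate the wrong ones. For random bijections and end-to-end supervision, this gives (i) a condition on the pattern under which every student generalizes, (ii) the failure of every predictor with $(1-\epsilon)nd$ tasks, and (iii) generalization from a number of random tasks that does not depend on the size of the modules.

The threshold $nd$ is sharp when $d,N\to\infty$ and $d=o(\sqrt n)$. For deeper networks, Theorems 2 and 3 leave a gap of a factor $O(\ln d)$. The results are information-theoretic, and we do not claim that a student can be found efficiently.
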